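\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\Mod}{\mathrm{Mod}}

\begin{document}

\title{A Direct Construction of Weakly Free and Free Models for Datalog with Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Relational Horn logic (RHL) is Datalog with equations and with existentially quantified variables in conclusions.
  Partial Horn logic (PHL) has partial functions in addition.
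  The free model theorem states that every relational structure has a weakly free model of a given RHL or PHL theory, functorially in the structure, and that this model is free if the theory is \emph{strong}, i.e.\ if witnesses are unique in its models.
  Bidlingmaier derives the theorem from the small object argument.

  We give a short proof from the definitions.
  Adapting Birkhoff's construction of free algebras, we keep the Skolem terms that are defined, and the facts about them that hold, in every model over the input and for every choice of witnesses.
  The proof needs no chain of approximations, no deduction rules and no cardinality bound.
  It takes place in ZFC and does not provide an algorithm.
\end{abstract}

\section{Introduction}

A \emph{Datalog} program \citep{datalog} is a set of implications between conjunctions of relational facts.
The standard example has a single binary relation $E$, which we read as the edge relation of a directed graph, and the single rule
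\[
  E(u, v) \land E(v, w) \implies E(u, w).
\]
Its output on a graph $G$ is the transitive closure of $G$.
One way to describe the closure is to apply the rule until nothing changes.
Another is to ask which edges are present in \emph{every} transitive graph that receives a morphism from $G$.
With the second description, the universal property is almost a tautology:

\begin{proposition}
  \label{prop:transitive}
  Let $G = (V, E)$ be a graph.
  Let $E'$ be the set of pairs $(a, b) \in V \times V$ such that $(f(a), f(b))$ is an edge for every morphism $f$ from $G$ to a transitive graph.
  Then $(V, E')$ is the free transitive graph over $G$.
\end{proposition}
\begin{proof}
  Morphisms preserve edges, so $E \subseteq E'$.
  As an intersection of transitive relations, $E'$ is transitive.
  By definition, every morphism $f$ from $G$ to a transitive graph preserves $E'$, so $f$ itself is the unique extension of $f$ to $(V, E')$.
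\end{proof}

\emph{Relational Horn logic (RHL)} allows two further kinds of conclusion: that two elements are equal, and that certain elements, called \emph{witnesses}, exist.
\emph{Partial Horn logic (PHL)}, which goes back to \citet{phl}, also has symbols for partial functions.
\citet{bidlingmaier} bases the semantics of both languages on the \emph{free model theorem}:
For every theory $T$, the models of $T$ form a weakly reflective subcategory of the relational structures, with a weak reflection that is functorial.
If $T$ is \emph{strong}, meaning that witnesses are unique in its models, then the subcategory is reflective.
The purpose of this paper is to show that the proof of Proposition~\ref{prop:transitive} extends to the whole of this theorem.

Existing proofs of the theorem, or of parts of it, follow three routes.
\begin{itemize}
  \item
    \emph{Iteration.}
    The small object argument \citep{bidlingmaier} and the chase \citep{data-exchange, forssell-lumsdaine, kan-chase} repeatedly adjoin witnesses and facts and identify elements.
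    One has to construct the single step and the colimit of the resulting chain, show that every match of a premise in the colimit comes from some stage, and carry the universal property and functoriality through both constructions.
  \item
    \emph{Deduction.}
    \citet{phl} form terms modulo provable equality.
    The Skolem chase \citep{marnette} with axioms for equality \citep[see][]{goal-driven} is similar.
    One has to list inference rules, prove them sound, and check that there are enough of them to make the quotient a model.
  \item
    \emph{Products.}
    A product over a solution set is a weak reflection \citep[Chapter 4]{adamek-rosicky}.
    One has to find the solution set by bounding the size of submodels, and both functoriality and uniqueness require further arguments.
\end{itemize}
Our proof retains only the terms of the second route, as names for the new elements.
It \emph{defines} an equation or relation among names to hold if it holds in all models over the input, for all choices of witnesses.
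Equality of names is then automatically a congruence, the map to each model is given by evaluation, and the axioms hold because they hold in each model.

Both ingredients are classical.
Dividing terms by the equations that are valid in a class of algebras is the method of \citet{birkhoff}.
Its versions for relations \citep{malcev} and for partial algebras \citep{burmeister} are the closest antecedents of our proof.
Choosing witnesses is Skolemization.
In category theory, models with chosen witnesses are known as \emph{algebraic injectives}; their free objects, which yield functorial weak reflections, are obtained by iteration in \citet{garner} and \citet[Section 2.3]{bourke}.
What we contribute is the direct argument that results from applying the first idea to the second.
The theorem itself is not new.

\textbf{Outline and Contributions.}
In Section~\ref{sec:rhl}, we prove the free model theorem for RHL (Proposition~\ref{prop:free-models}), which is Proposition 32 of \citet{bidlingmaier}.
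The signature, the theory and the input may be sets of any size, and carriers may be empty.

In Section~\ref{sec:phl}, we deduce the theorem for PHL by the usual translation of functions into their graphs.
In particular, \emph{epic} PHL theories, whose conclusions have no new variables, have free models.
We close with Bidlingmaier's converse, that every strong RHL theory has an epic PHL presentation.
No proof in this paper relies on a cited result.

\section{Relational Horn Logic}
\label{sec:rhl}

Section~\ref{subsec:rhl-syntax} recalls the notions needed to state the theorem.
The model is defined in Section~\ref{subsec:certain}, and its properties are verified in Section~\ref{subsec:free}.

\subsection{Syntax and Semantics}
\label{subsec:rhl-syntax}

Fix a \emph{relational signature}: a set of sorts and a set of relation symbols $r : s_1 \times \dots \times s_n$ with $n \geq 0$.
All variables and elements have a sort, and all maps and tuples are understood to respect sorts.
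Maps are applied to tuples entry by entry.

\begin{definition}
  A \emph{relational structure} $X$ has a set $X_s$ for each sort $s$ and a subset $r_X \subseteq X_{s_1} \times \dots \times X_{s_n}$ for each relation symbol $r : s_1 \times \dots \times s_n$.
  A \emph{morphism} $f : X \to Y$ is a family of maps $X_s \to Y_s$ such that $\bar a \in r_X$ implies $f(\bar a) \in r_Y$.
  We write $\Rel$ for the resulting category.
\end{definition}

\begin{definition}
  An \emph{RHL formula} is a finite conjunction of \emph{atoms} $r(v_1, \dots, v_n)$, $u \equiv v$ and $v{\downarrow}$, whose arguments are variables.
  The first kind of atom is interpreted by the relation $r$, the second by equality, and the third holds of every element.
  We write $Y \models \theta(\bar a)$ if the formula $\theta$ holds of the tuple $\bar a$ in $Y$.

  An \emph{RHL theory} is a set of \emph{sequents} $\sigma$ of the form
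  \[
    \phi_\sigma(\bar x) \implies \psi_\sigma(\bar x, \bar y),
  \]
  where $\phi_\sigma$ and $\psi_\sigma$ are formulas, $\bar x$ lists the variables of $\phi_\sigma$, and $\bar y$ lists the variables that occur only in $\psi_\sigma$.
  Either list may be empty.
\end{definition}

\begin{definition}
  \label{def:model}
  A \emph{match} of $\sigma$ in a structure $Y$ is a tuple $\bar a$ with $Y \models \phi_\sigma(\bar a)$.
  A \emph{witness} for this match is a tuple $\bar b$ with $Y \models \psi_\sigma(\bar a, \bar b)$.
  We call $Y$ a \emph{model} of a theory $T$ if every match of a sequent of $T$ has a witness, and we write $\Mod(T) \subseteq \Rel$ for the full subcategory of models.
  The theory is \emph{strong} if, in every model, every such match has exactly one witness.
\end{definition}

Morphisms preserve atoms.
They therefore send a match and a witness for it to a match and a witness for it.

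\begin{remark}
  \label{rem:strong}
  This notion of strength is that of \citet{bidlingmaier}, with the definitions unfolded.
  There, a formula $\theta$ has a classifying structure, whose elements are the variables of $\theta$ modulo its equality atoms and whose tuples are its relation atoms.
  A morphism from this structure to $Y$ is just a tuple satisfying $\theta$.
  Hence a lifting problem against the canonical map from the classifying structure of $\phi_\sigma$ to that of $\phi_\sigma \land \psi_\sigma$ is a match, and its solutions are the witnesses.
  The requirement made there, that injectivity to all these maps imply orthogonality, thus says that witnesses in models are unique.
\end{remark}

\subsection{Certain Facts}
\label{subsec:certain}

Fix an RHL theory $T$ and a relational structure $X$.
For each $\sigma \in T$ and each variable $y_i$ in its list $\bar y$, we introduce a \emph{Skolem symbol} $w_{\sigma, i}$.
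Its arguments have the sorts of $\bar x$, and its result has the sort of $y_i$.

\begin{definition}
  The \emph{names} over $X$ are generated inductively:
  Every element of $X$ is a name, and if $\bar t$ is a tuple of names of the argument sorts of $w_{\sigma, i}$, then the formal expression $w_{\sigma, i}(\bar t)$ is a name.
  We write $\bar w_\sigma(\bar t)$ for the tuple of all the $w_{\sigma, i}(\bar t)$.
\end{definition}

\begin{definition}
  \label{def:test}
  A \emph{test} for $X$ is a triple $\tau = (Y_\tau, f, c)$, where $Y_\tau$ is a model of $T$, $f : X \to Y_\tau$ is a morphism, and $c$ chooses a witness $c_\sigma(\bar a)$ for every $\sigma \in T$ and every match $\bar a$ of $\sigma$ in $Y_\tau$.
  A test assigns a \emph{value} $\tau(t) \in Y_\tau$ to some of the names $t$, by the recursion
  \[
    \tau(a) = f(a) \quad (a \in X),
    \qquad\qquad
    \tau(\bar w_\sigma(\bar t)) = c_\sigma(\tau(\bar t)).
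  \]
  Here $w_{\sigma, i}(\bar t)$ has a value precisely when all names in $\bar t$ have values and $\tau(\bar t)$ is a match of $\sigma$.
\end{definition}

\begin{definition}
  \label{def:certain}
  A name is \emph{certain} if it has a value in every test.
  Two certain names of the same sort are \emph{equivalent} if their values agree in every test.
  The \emph{structure of certain facts} $FX$ has as elements the equivalence classes $[t]$ of certain names, and its relations are given by
  \[
    [\bar t] \in r_{FX}
    \quad\iff\quad
    \tau(\bar t) \in r_{Y_\tau} \text{ for every test } \tau.
  \]
  The map $\eta_X : X \to FX$ is given by $a \mapsto [a]$.
\end{definition}

The condition on the right depends only on the classes $[\bar t]$, and $\eta_X$ is a morphism because the map $f$ in every test is one.
Tests form a proper class, but we quantify over them only to single out subsets of sets, so the carriers of $FX$ are sets.
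The word ``certain'' is borrowed from the certain answers of database theory \citep{data-exchange}.

\begin{proposition}
  \label{prop:truth}
  Let $\theta$ be an RHL formula and let $\bar t$ be a tuple of certain names.
  Then $FX \models \theta([\bar t])$ if and only if $Y_\tau \models \theta(\tau(\bar t))$ for every test $\tau$.
\end{proposition}
\begin{proof}
  For relation and equality atoms this is Definition~\ref{def:certain}, and for $v{\downarrow}$ both sides are true.
  The quantifier over tests commutes with conjunction.
\end{proof}

\subsection{Free Models}
\label{subsec:free}

A morphism $\eta : X \to X'$ to a model is a \emph{weak reflection}, and $X'$ is \emph{weakly free} over $X$, if every morphism from $X$ to a model factors through $\eta$.
We drop ``weak'' if the factorization is always unique.
Following \citet{bidlingmaier}, we call $\Mod(T)$ \emph{(weakly) reflective} if there are (weak) reflections that form a natural transformation from the identity to a functor.

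\begin{proposition}[Free Model Theorem]
  \label{prop:free-models}
  Let $T$ be an RHL theory.
  \begin{enumerate}
    \item
      \label{itm:model}
      $FX$ is a model of $T$ for every relational structure $X$.
    \item
      \label{itm:existence}
      For every morphism $f : X \to Y$ to a model of $T$, there is a morphism $h : FX \to Y$ with $h \eta_X = f$.
    \item
      \label{itm:uniqueness}
      If $T$ is strong, then $h$ is unique.
    \item
      \label{itm:functor}
      $F$ extends to a functor $\Rel \to \Mod(T)$ such that $\eta$ is natural.
  \end{enumerate}
  Thus $\Mod(T)$ is weakly reflective in $\Rel$, and it is reflective if $T$ is strong.
\end{proposition}
\begin{proof}
  \ref{itm:model}.
  Let $[\bar t]$ be a match of $\sigma \in T$ in $FX$.
  By Proposition~\ref{prop:truth}, $\tau(\bar t)$ is a match in every test $\tau$.
  So in every test the names $\bar w_\sigma(\bar t)$ have values, and these form a witness for $\tau(\bar t)$.
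  Hence the names are certain, and by Proposition~\ref{prop:truth} again, $[\bar w_\sigma(\bar t)]$ is a witness for $[\bar t]$.

  \ref{itm:existence}.
  Choose witnesses in $Y$ to obtain a test $\tau = (Y, f, c)$, and put $h([t]) = \tau(t)$.
  By Definition~\ref{def:certain}, $h$ is well-defined and preserves relations, and $h([a]) = f(a)$ for $a \in X$.

  \ref{itm:uniqueness}.
  Keep this test $\tau$, and let $k : FX \to Y$ be any morphism with $k \eta_X = f$.
  We show $k([u]) = \tau(u)$ by induction on the certain name $u$.
  For $u \in X$ this is the assumption on $k$.
  If $u = w_{\sigma, i}(\bar t)$, then in every test the names $\bar t$ have values that form a match, since $u$ has a value.
  So they are certain, and $[\bar t]$ is a match by Proposition~\ref{prop:truth}.
  We saw in part~\ref{itm:model} that $[\bar w_\sigma(\bar t)]$ is a witness for it.
  Hence $k([\bar w_\sigma(\bar t)])$ is a witness for $k([\bar t])$, which equals $\tau(\bar t)$ by the induction hypothesis.
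  As $T$ is strong, this witness is the chosen one, $\tau(\bar w_\sigma(\bar t))$.
  Now compare $i$th entries.

  \ref{itm:functor}.
  Let $g : X \to X'$ be a morphism.
  For a name $t$ over $X$, let $g(t)$ be the name over $X'$ obtained by replacing each element $a$ in $t$ by $g(a)$.
  Every test $\tau' = (Y, f, c)$ for $X'$ yields a test $\tau = (Y, fg, c)$ for $X$.
  The partial maps $t \mapsto \tau'(g(t))$ and $t \mapsto \tau(t)$ obey the same recursion, so they are equal.
  Therefore $g$ sends certain names to certain names and preserves the equations and relations that hold in all tests.
  In other words, $Fg([t]) = [g(t)]$ defines a morphism $FX \to FX'$.
  This formula respects identities and composition, and $Fg([a]) = [g(a)]$ for $a \in X$ is naturality.
\end{proof}

\begin{remark}
  As an example, let $T$ consist of the sequent $P(x) \implies E(x, y)$ on one sort, with Skolem symbol $w$.
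  Let $X$ have two elements $a, b$ and the single fact $P(a)$.
  Adjoining a third element $e$ and the fact $E(a, e)$ gives a test in which only $a$, $b$ and $w(a)$ have values.
  These three names have values in every other test too, and the two facts hold there, so $FX$ is this three-element structure.
  Names such as $w(b)$ and $w(w(a))$ are discarded without any analysis of what can be derived from $T$.
\end{remark}

\begin{remark}
  The axiom of choice enters only in part~\ref{itm:existence}, and for strong theories there is nothing to choose.
  \citet[Section 5]{forssell-lumsdaine} show that some choice is unavoidable for weak reflections in general.
\end{remark}

\begin{remark}
  Since there is no chain whose length has to be adapted to the premises, the same proof applies when formulas may have arbitrary sets of variables and conjuncts.
  Names are then well-founded trees.
  They still form a set, because such a tree is a partial labelling of the finite sequences of argument positions.
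  The only difference is that part~\ref{itm:model} now uses choice to pick representatives for an infinite tuple of classes.
\end{remark}

\begin{remark}
  The iterative proofs give information beyond the statement of Proposition~\ref{prop:free-models}:
  They describe an evaluation procedure, and the small object argument applies in other cocomplete categories.
  We recover neither.
  For strong $T$, however, reflections are unique up to unique isomorphism, so $FX$ is the model that those procedures construct.
\end{remark}

\section{Partial Horn Logic}
\label{sec:phl}

In Section~\ref{subsec:phl-syntax}, we transfer the free model theorem to partial functions.
In Section~\ref{subsec:phl-completeness}, we show that epic PHL can express every strong RHL theory.
Both translations are essentially those of \citet{bidlingmaier}.
We verify them directly in terms of matches and witnesses.

\subsection{Syntax and Semantics}
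\label{subsec:phl-syntax}

\begin{definition}
  An \emph{algebraic signature} is a relational signature in which some symbols $\mathsf f : s_1 \times \dots \times s_n \times s$ are marked as \emph{function symbols}.
  The other symbols are \emph{predicate symbols}.
  A relational structure is \emph{algebraic} if it satisfies the \emph{functionality sequent}
  \[
    \mathsf f(\bar v, u) \land \mathsf f(\bar v, u') \implies u \equiv u'
  \]
  for each function symbol, so that $\mathsf f$ denotes the graph of a partial function.
  The algebraic structures form a full subcategory $\Alg \subseteq \Rel$.
\end{definition}

\begin{definition}
  \emph{Terms} are built from variables and function symbols.
  A \emph{PHL atom} has the form $p(t_1, \dots, t_n)$, $t_1 \equiv t_2$ or $t{\downarrow}$, where $p$ is a predicate symbol and the arguments are terms.
  It holds of a tuple in an algebraic structure if its terms are defined at that tuple and their values satisfy the atom.
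  \emph{Formulas}, \emph{sequents}, \emph{theories}, \emph{matches}, \emph{witnesses}, \emph{models} and \emph{strong} theories are defined as for RHL, using PHL atoms and algebraic structures.
  A PHL theory is \emph{epic} if the list $\bar y$ is empty in each of its sequents.
\end{definition}

An epic theory is strong, because the empty tuple is the only candidate for a witness.

\begin{proposition}
  \label{prop:flattening}
  For every PHL theory $T$ there is an RHL theory $T^\flat$ on the underlying relational signature such that $\Mod(T^\flat) = \Mod(T)$, and such that $T^\flat$ is strong if and only if $T$ is.
\end{proposition}
\begin{proof}
  Given a PHL formula $\theta(\bar v)$, take a fresh variable $z_t$ for each subterm $t$ that is not a variable, and let $\bar z$ list these.
  For a variable $v$, put $z_v = v$.
  Let $\theta^\flat(\bar v, \bar z)$ be the conjunction of the atoms of $\theta$, with each argument $t$ replaced by $z_t$, and of the atoms $\mathsf f(z_{t_1}, \dots, z_{t_n}, z_t)$ for all subterms $t = \mathsf f(t_1, \dots, t_n)$.
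  Every variable of $\theta$ occurs in $\theta^\flat$.
  In an algebraic structure, the atoms of the second kind say, by induction on subterms, that each $t$ is defined and has value $z_t$.
  So $\theta^\flat(\bar a, \bar d)$ holds if and only if $\theta(\bar a)$ holds and $\bar d$ lists the values of the subterms at $\bar a$.

  Let $T^\flat$ consist of the functionality sequents and the sequents
  \[
    \phi_\sigma^\flat(\bar x, \bar z) \implies \psi_\sigma^\flat(\bar x, \bar y, \bar z')
  \]
  for $\sigma \in T$, with disjoint lists $\bar z$ and $\bar z'$ of fresh variables.
  In an algebraic structure, forgetting $\bar z$ is a bijection from the matches of this sequent to those of $\sigma$.
  For each match, forgetting $\bar z'$ is a bijection on witnesses.
  The functionality sequents single out the algebraic structures, and their only possible witness is the empty tuple.
  Both claims follow.
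\end{proof}

\begin{corollary}
  \label{cor:phl}
  Let $T$ be a PHL theory.
  Then $\Mod(T)$ is weakly reflective in $\Rel$ and in $\Alg$.
  If $T$ is strong, and in particular if $T$ is epic, then $\Mod(T)$ is reflective in both.
\end{corollary}
\begin{proof}
  Apply Proposition~\ref{prop:free-models} to $T^\flat$.
  For $\Alg$, restrict $F$ and $\eta$ to this full subcategory, which contains $\Mod(T)$.
\end{proof}

\begin{remark}
  \citet{bidlingmaier} phrases the hypothesis of strength in Corollary~\ref{cor:phl} in terms of any one of three sets of classifying morphisms.
  One belongs to $T^\flat$.
  The other two consist of the reflections into $\Alg$ of the morphisms for the flattened sequents, taken either in $\Alg$ or, together with functionality, in $\Rel$.
  Reflecting into $\Alg$ does not change morphisms to algebraic structures.
  By Remark~\ref{rem:strong} and Proposition~\ref{prop:flattening}, each version therefore says that $T$ is strong in our sense.
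\end{remark}

\subsection{Completeness Results}
\label{subsec:phl-completeness}

For the converse, the Skolem symbols of Section~\ref{subsec:certain} become function symbols.

\begin{proposition}
  \label{prop:converse}
  Let $T$ be an RHL theory, and extend its signature by the function symbols $w_{\sigma, i}$.
  There is an epic PHL theory $T'$ such that forgetting these symbols is an isomorphism from $\Mod(T')$ to the full subcategory of those relational structures in which every match of a sequent of $T$ has exactly one witness.
  If $T$ is strong, this subcategory is $\Mod(T)$.
\end{proposition}
\begin{proof}
  Let $T'$ consist of the following sequents for all $\sigma$ and $i$:
  \begin{align}
    \phi_\sigma(\bar x) &\implies \psi_\sigma(\bar x, \bar w_\sigma(\bar x)), \label{eq:exists} \\
    \phi_\sigma(\bar x) \land \psi_\sigma(\bar x, \bar y) &\implies y_i \equiv w_{\sigma, i}(\bar x), \label{eq:unique} \\
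    w_{\sigma, i}(\bar x){\downarrow} &\implies \phi_\sigma(\bar x). \label{eq:domain}
  \end{align}
  No conclusion has a new variable.
  In a model of $T'$, witnesses exist by \eqref{eq:exists} and are unique by \eqref{eq:unique}.
  By \eqref{eq:exists} and \eqref{eq:domain}, the function $w_{\sigma, i}$ is defined exactly on the matches of $\sigma$ and returns the $i$th entry of the witness.
  Conversely, this prescription turns every structure with unique witnesses into a model of $T'$.
  So the forgetful functor is bijective on objects.
  It is faithful, and it is full because a morphism of relational structures preserves matches and witnesses, and hence the functions $w_{\sigma, i}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ad\'amek and Rosick\'y(1994)]{adamek-rosicky}
J.~Ad\'amek and J.~Rosick\'y.
\newblock \emph{Locally Presentable and Accessible Categories}.
\newblock Cambridge University Press, 1994.

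\bibitem[Benedikt et~al.(2018)]{goal-driven}
M.~Benedikt, B.~Motik, and E.~Tsamoura.
\newblock Goal-driven query answering for existential rules with equality.
\newblock In \emph{Proceedings of AAAI}, 2018. arXiv:1711.05227.

\bibitem[Bidlingmaier(2023)]{bidlingmaier}
M.~E. Bidlingmaier.
\newblock Algebraic semantics of Datalog with equality.
\newblock arXiv:2302.03167, 2023.

\bibitem[Birkhoff(1935)]{birkhoff}
G.~Birkhoff.
\newblock On the structure of abstract algebras.
\newblock \emph{Proceedings of the Cambridge Philosophical Society}, 31:433--454, 1935.

\bibitem[Bourke(2017)]{bourke}
J.~Bourke.
\newblock Equipping weak equivalences with algebraic structure.
\newblock arXiv:1712.02523, 2017.

\bibitem[Burmeister(1986)]{burmeister}
P.~Burmeister.
\newblock \emph{A Model Theoretic Oriented Approach to Partial Algebras}.
\newblock Akademie-Verlag, 1986.

\bibitem[Ceri et~al.(1989)]{datalog}
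S.~Ceri, G.~Gottlob, and L.~Tanca.
\newblock What you always wanted to know about Datalog (and never dared to ask).
\newblock \emph{IEEE Transactions on Knowledge and Data Engineering}, 1(1):146--166, 1989.

\bibitem[Fagin et~al.(2005)]{data-exchange}
R.~Fagin, P.~G. Kolaitis, R.~J. Miller, and L.~Popa.
\newblock Data exchange: semantics and query answering.
\newblock \emph{Theoretical Computer Science}, 336(1):89--124, 2005.

\bibitem[Forssell and Lumsdaine(2016)]{forssell-lumsdaine}
H.~Forssell and P.~LeFanu Lumsdaine.
\newblock Constructive reflectivity principles for regular theories.
\newblock arXiv:1604.03851, 2016.

\bibitem[Garner(2009)]{garner}
R.~Garner.
\newblock Understanding the small object argument.
\newblock \emph{Applied Categorical Structures}, 17(3):247--285, 2009.

\bibitem[Mal'cev(1973)]{malcev}
A.~I. Mal'cev.
\newblock \emph{Algebraic Systems}.
\newblock Springer, 1973.

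\bibitem[Marnette(2009)]{marnette}
B.~Marnette.
\newblock Generalized schema-mappings: from termination to tractability.
\newblock In \emph{Proceedings of PODS}, 2009.

\bibitem[Meyers et~al.(2022)]{kan-chase}
J.~Meyers, D.~I. Spivak, and R.~Wisnesky.
\newblock Fast left Kan extensions using the chase.
\newblock arXiv:2205.02425, 2022.

\bibitem[Palmgren and Vickers(2007)]{phl}
E.~Palmgren and S.~Vickers.
\newblock Partial Horn logic and cartesian categories.
\newblock \emph{Annals of Pure and Applied Logic}, 145(3):314--353, 2007.

\end{thebibliography}

\end{document}
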